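# The Price of Pruning in Linear Bandits with Mean Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for bandits with mean bounds begin by discarding the arms that the bounds prove to be suboptimal. We determine how much this step can cost in the linear setting. Consider an instance with a fixed finite set of arms, dimension $d$, horizon $T$ and minimax regret at most $r$, where $r\ge1$. Up to logarithmic factors, the best policy that prunes has regret at most
$$\min\Big\{r^2+\sqrt{r^3\min(d,r^3)},\ \sqrt{T\min(d,T)}\Big\},$$
and for all $r$, $T$ and $d\ge5$ some instance attains this bound. Pruning can thus square the regret in fixed dimension and cube it in high dimension, and it can do no more. In particular, the R-OFUL algorithm of Sharma et al. can have regret $\tilde\Omega(T)$ where $\tilde O(T^{1/3})$ is achievable.

## 1 Introduction

We consider linear bandits in which the agent is told, before play begins, an interval containing the mean reward of each arm. Sharma, Basu, Shanmugam and Sakkottai [1] introduced this problem and proposed the Restricted-set OFUL (R-OFUL) algorithm. It tightens the intervals, deletes every arm whose upper bound lies below another arm's lower bound, and plays optimistically on a subset of the rest. Their regret bound improves on that of OFUL [2] by a constant factor. They leave lower bounds open, and suggest that a non-optimistic algorithm may be able to get more from the side information.

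We ask how far any algorithm that deletes these arms can be from optimal. The question matters in the medical applications that motivate mean bounds. A treatment that past records show to be inferior will usually be withheld. Yet the response to it may be the quickest way to choose between two better treatments, and one would like to know how much is given up.

The key to the answer is that mean bounds define a convex set of parameters. On a convex set, an arm that is never optimal can be informative only if it is also costly. A small minimax regret therefore forces the optimal reward to be nearly affine wherever it is nearly constant. In that case the agent only has to learn one number, the optimal reward, and it can do so without the deleted arms. Our contributions are as follows.

**Contribution 1: Lower Bounds for Restricted Policies:** We give a three-dimensional instance with minimax regret $O(T^{1/4})$ on which every policy that prunes has regret $\Omega(\sqrt T)$ (Proposition 1). Theorem 2 extends this to all dimensions and regret levels. In high dimension the separation becomes $\tilde O(T^{1/3})$ against $\tilde\Omega(T)$. The instances have unit-norm arms, rewards in $[0,1]$ and parameters of norm at most $2$.

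**Contribution 2: Small Regret Implies Flatness:** We bound the curvature of the optimal reward in terms of the minimax regret (Lemma 3 and Theorem 5). This gives a regret lower bound that applies to any instance. If the optimal reward dips appreciably between two feasible parameters, at a level away from $0$ and $1$, then the regret is $\tilde\Omega(T^{1/3})$. The exponent is sharp (Corollary 4.1).

**Contribution 3: A Matching Algorithm:** We develop Value Search, a non-optimistic policy that plays only arms that could be optimal. Its guarantee holds on every instance and matches Theorem 2 (Theorem 6). For $5\le d\le T$ and polynomially many arms, the largest factor lost by pruning is therefore $\tilde\Theta((dT)^{1/4}+d^{1/2}T^{1/6})$.

### 1.1 Related Work

Pruning by mean bounds is used in [1], and earlier by Zhang and Bareinboim [3] for unstructured bandits.

It is well known that suboptimal arms can be informative. Lattimore and Szepesvári [4] use this to show that optimism can have arbitrarily poor constants in its logarithmic regret. Russo and Van Roy [5] and Jun and Zhang [6] give examples with arms that reveal, or encode in binary, the identity of the best arm. We borrow that device.

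The closest finite-time result is by Hao, Lattimore and Wang [7]. In high-dimensional sparse linear bandits, whose parameter set is not convex, costly informative arms reduce the regret from order $T$ to order $T^{2/3}$. Xu [8] gives a polynomial separation between one calibration of LinUCB and the minimax regret. Our lower bounds hold for all policies that prune. To our knowledge, the converse, which limits what pruned arms can be worth on any instance, has no counterpart in earlier work.

Kirschner, Lattimore and Krause [9] classify the growth of regret for fixed finite-action games with convex parameter sets. The decision-estimation coefficient [10] bounds the minimax regret of general classes, with an estimation factor between the upper and lower bounds. We compare two minimax values, uniformly over instances at a given horizon and with the sharp dependence on $d$.

## 2 Pruning with Mean Bounds

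An instance consists of a set $\mathcal A$ of $K$ unit vectors in $\mathbb R^d$, intervals $[l_a,u_a]\subseteq[0,1]$ and a norm bound $M$. Write $\mu_a(\theta)=\langle a,\theta\rangle$. The feasible set
$$\Theta=\{\theta:\|\theta\|\le M,\ \ \mu_a(\theta)\in[l_a,u_a]\ \text{for all }a\in\mathcal A\}$$
is convex and compact, and we assume it is nonempty. Each play of arm $a$ returns an independent reward in $[0,1]$ with mean $\mu_a(\theta^*)$, where $\theta^*\in\Theta$ is unknown.

This is the linear model of [1] with a fixed action set, as in their application to confounded logs. We take their lower bound $m$ on $\|\theta^*\|$ to be zero. Section 3.3 shows that the converse fails without this choice.

Let $h(\theta)=\max_a\mu_a(\theta)$ be the optimal reward and let $\Delta_a=h-\mu_a$. For a distribution $p$ on arms, $\mu_p$ and $\Delta_p$ denote the averages under $p$. The regret of a policy is $\mathbb E\sum_{t\le T}\Delta_{A_t}(\theta^*)$.

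As in [1], we tighten $l_a$ and $u_a$ to the minimum and maximum of $\mu_a$ over $\Theta$, which leaves $\Theta$ unchanged. Arm $a$ is *pruned* if $u_a<\max_b l_b$. We compare three minimax regrets, each taken over $\theta^*$ and the reward distributions:

- $R^*$ allows all policies.
- $R^{\rm res}$ allows the *restricted* policies, which never play a pruned arm. R-OFUL is restricted.
- $R^\circ$ allows the policies supported on $\mathcal A^\circ$, the set of arms that are optimal for some $\theta\in\Theta$.

Clearly $R^*\le R^{\rm res}\le R^\circ$. We prove lower bounds for $R^{\rm res}$ and upper bounds for $R^\circ$, so the results cover every pruning rule between the two. Both bounds are expressed through
$$F(n)=\sqrt{n\min(d,n)},\qquad \Phi(r,d,T)=\min\{r^2+F(r^3),\ F(T)\}.$$
Throughout, $T\ge2$ and $L=\lceil\log_2(4dKT)\rceil$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

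## 3 Lower Bounds for Restricted Policies

We begin with an example. Let $s\in[-1,1]$ be unknown. For $y$ on a grid in $[-1,1]$, arm $y$ has mean $\frac12+\epsilon(2ys-y^2)$. One further arm, the *probe*, has mean $\frac14+\frac s8$ and is pruned.

Playing the probe $r$ times estimates $s$ with squared error $O(1/r)$. Committing to the estimate then costs $O(\epsilon T/r)$. Without the probe, $s=1$ and $s=-1$ cannot be told apart when $\epsilon\ll T^{-1/2}$, and the regret is of order $\epsilon T$.

**Proposition 1.** *For $1\le r\le T^{1/4}$ there is an instance with $d=3$ and $M=\sqrt2$ such that $R^*\le4r$ and $R^{\rm res}\ge r^2/100$.*

### 3.1 Key Ideas

**1. Exponential curvature:** To get beyond the square, we replace the tangents to a parabola by the tangents to an exponential. Where the curve is flat, the probe's estimate is good enough to commit to. Where it is steep, the nearly optimal arms are themselves informative. The two cases meet at regret $T^{1/3}$.

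**2. Hiding the curve:** We place a copy of this curve on each of $N$ coordinates whose sum is at most one. Only a coordinate close to one can give a noticeable reward, and there is at most one such coordinate. A logarithmic number of pruned arms spell out its index. A restricted policy has to search for it.

### 3.2 Regret of Restricted Policies

**Theorem 2.** *For all $d\ge5$, $T\ge2$ and $r\ge1$ there is an instance of dimension at most $d$, with $K\le5T^2$ and $M\le2$, such that*
$$R^*\le Cr\log^4T\qquad\text{and}\qquad R^{\rm res}\ge\frac{c\,\Phi(r,d,T)}{\log T}.$$

*Proof Sketch.* We give the curve slope at most $\epsilon$ and multiply all means by $n/T$, so that $n$ acts as the horizon. The unrestricted regret is $\tilde O(1+\min\{\sqrt{\epsilon n},n^{1/3}\})$. The restricted regret is $\tilde\Omega(\epsilon n)$ when $\epsilon^2n\le N$. Two choices of $(\epsilon,n)$ produce the two terms of $r^2+F(r^3)$. ∎

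Full proofs of both results are in Appendix A.

### 3.3 Comparisons and Discussions

**Consequences for R-OFUL:** With $d\ge T$ and $r=T^{1/3}$, R-OFUL has regret $\Omega(T/\log T)$ on an instance with minimax regret $\tilde O(T^{1/3})$. No change to its confidence widths or subgaussian factors can repair this. The guarantee of [1] is not contradicted, since it is a comparison with the upper bound for OFUL. As is usual for minimax lower bounds, our instances depend on $T$.

**The unstructured case:** Pruning is free when the means vary independently. The agent can fix any admissible means for the pruned arms and simulate their rewards. In the simulated rounds it plays the arm with the largest lower bound.

**The role of convexity:** Add the constraint $\|\theta^*\|\ge\sqrt2$ to Proposition 1, with $r=T^{1/4}$. Only $s=\pm1$ remain feasible, so the probe gives $R^*=O(\log T)$. The bound $R^{\rm res}\ge\sqrt T/100$ uses only these two points and still holds. Hence no power of $R^*$ bounds $R^{\rm res}$ when $m>0$ is allowed.

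## 4 Small Regret Implies Flatness

We now show that Theorem 2 is the worst that can happen. Fix any instance and any $r\ge\max\{1,R^*\}$.

Rewards are less noisy near $0$ and $1$, so we measure means on the arcsine scale:
$$\varphi(x)=\arcsin\sqrt x,\qquad\rho(x,y)=|\varphi(x)-\varphi(y)|,\qquad\sigma(x)=\sqrt{x(1-x)}.$$
With $C_0=32\cdot81^2$, set
$$w_0=\sqrt{r/T},\qquad\Lambda=4C_0\,rL,\qquad Q=8L\Lambda .$$
The first lemma says that $h$ is nearly affine wherever it is nearly constant.

**Lemma 3.** *Let $w\ge w_0$. Suppose that $\varphi\circ h$ varies by at most $w$ on a segment $[\theta_0,\theta_1]\subseteq\Theta$. Then for all $s\in[0,1]$,*
$$(1-s)h(\theta_0)+s\,h(\theta_1)-h\big((1-s)\theta_0+s\theta_1\big)\le\Lambda w^2 .$$

Applying this near the bottom of a dip shows that $h$ cannot dip far.

**Lemma 4.** *Let $\sigma(v)\ge4\Lambda w_0$. If $\theta_0,\theta_1\in\Theta$ satisfy $h(\theta_0),h(\theta_1)\ge v$, then $h\ge v-2\Lambda w_0^2$ on $[\theta_0,\theta_1]$.*

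**Corollary 4.1.** *Suppose that $h\ge v$ at two feasible parameters and $h\le v-\Gamma$ at a point between them, where $\Gamma>0$. Then*
$$\max\{1,R^*\}\ge c\min\Big\{\sqrt{\Gamma T/L},\ \big(v(1-v)T/L^2\big)^{1/3}\Big\}.$$
*There are instances with $d=5$, $v\in[\frac12,\frac9{16}]$ and $\Gamma\ge c/\log T$ for which $R^*\le CT^{1/3}\log^4T$.*

By minimax duality, the two lemmas show that approximate knowledge of $h(\theta^*)$ is enough to play well.

**Theorem 5.** *Let $\sigma(v)\ge Qw_0$ and $w\ge w_0$. There are distributions $p_v$ and $q_{v,w}$ on $\mathcal A^\circ$ such that, for all $\theta\in\Theta$:*

1. *If $h(\theta)\ge v$, then $\mu_{p_v}(\theta)\ge v-Qw_0^2/4$.*
2. *If $\varphi(v)\le\varphi(h(\theta))\le\varphi(v)+w$, then $\Delta_{q_{v,w}}(\theta)\le Qw^2/2$.*

The proofs are in Appendix B.

## 5 Value Search for Linear Bandits with Mean Bounds

Value Search maintains an interval $[z,z+w]$ for the number $\varphi(h(\theta^*))$. It shrinks the interval by sampling from the distributions of Theorem 5. Let $\lambda=72Q^2w_0^2$ and $c_n=\sqrt{4L/n}$.

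> **Algorithm 1: Value Search** (used when $\lambda\le1/4$)
>
> **Inputs:** the instance, $T$ and $r$. Start with $[z,z+w]=[0,\pi/2]$ and repeat:
>
> 1. Set $v=\sin^2(z+w/2)$ and $v_-=\sin^2z$.
> 2. *Boundary exit.* If $\sigma(v)\le2Qw_0$, spend the remaining rounds in the boundary phase.
> 3. *Commitment.* If $w\le2w_0$, play from $q_{v_-,w}$ in all remaining rounds.
> 4. *Test.* Let $p=q_{v_-,w}$ if $\sigma(v)\ge10Qw$, and let $p=p_v$ otherwise. Play from $p$, and let $\hat\mu_n$ be the average of the first $n$ rewards of this test. Stop as soon as one of the following holds.
>    - If $\varphi(\hat\mu_n)-c_n\ge z+w/4$, the new interval is $[z+w/4,\ z+w]$.
>    - Otherwise, if $\varphi(\hat\mu_n)+c_n<z+3w/8$, the new interval is $[z,\ z+3w/4]$.

**Boundary Phase:** On exit, the agent knows either that $h(\theta^*)\le\lambda$ or that $h(\theta^*)\ge1-\lambda$, and it knows which. It then has two options:

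- Play a fixed distribution, at cost $O(\lambda T)$.
- Run phased elimination on $\mathcal A^\circ$, at cost $\tilde O(\sqrt{d\lambda T}+d)$.

It takes the option with the smaller bound. Both are specified in Appendix C.

### 5.1 Key Ideas

**1. Coarse tests stop early:** The distribution $p_v$ can be poor when $h(\theta^*)<v$. The poorer it is, the sooner the test ends.

**2. Fine tests are cheap:** A test at width $w$ takes about $w^{-2}$ rounds. The regret of $q_{v_-,w}$ is about $rw^2$ per round. Each such test therefore costs about $r$, however small $w$ is.

**3. The square and the cube:** The search stops at width about $w_0$, and committing costs about $rw_0^2T=r^2$. Theorem 5 is unavailable only when the optimal reward is within about $r^3/T$ of $0$ or $1$. There the low variance makes the effective horizon $r^3$.

### 5.2 Regret of Value Search

**Theorem 6.** *For every instance and every $r\ge\max\{1,R^*\}$,*
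$$R^{\rm res}\le R^\circ\le CL^4\,\Phi(r,d,T).$$

*Proof Sketch.* With high probability every test keeps $\varphi(h(\theta^*))$ in the interval. There are $O(L)$ tests, each of cost $O(LQ)$. Commitment costs $O(Qr)$, and the boundary phase costs $\tilde O(F(r^3))$. Phased elimination alone gives $\tilde O(F(T))$. ∎

**Corollary 6.1.** *Let $5\le d\le T$. Over instances of dimension at most $d$ with at most $5T^2$ arms, the supremum of $R^{\rm res}/\max\{1,R^*\}$ is $(dT)^{1/4}+d^{1/2}T^{1/6}$, up to factors polylogarithmic in $T$.*

The full proofs are in Appendix C.

## 6 Conclusion

We determined, up to logarithmic factors, the cost of discarding the arms that mean bounds prove suboptimal. In the worst case a regret of $r$ becomes $\min\{r^2,\sqrt T\}$ in fixed dimension, and $\min\{r^3,T\}$ in high dimension. The gains available from mean bounds are thus polynomially larger than any restricted-set algorithm can realize.

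Value Search uses an upper bound on $R^*$ and the distributions of Theorem 5. These are determined by the instance and the horizon, but we do not claim that they can be computed efficiently. That question remains open, as does the price of pruning when the action sets are drawn from a known distribution.

## Appendix A: Lower Bounds for Restricted Policies

All three appendices use the following standard facts [11].

- The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.
- For a fixed policy and two Bernoulli environments, the divergence between the laws of the histories is the expected sum, under the first environment, of the divergences of the arms played.
- Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- Consider i.i.d. variables bounded in absolute value by $b$, with variance at most $V$. By Bernstein's inequality, $C(V/\delta^2+b/\delta)\log(2/\alpha)$ samples estimate the mean to within $\delta$ with probability at least $1-\alpha$.

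Every policy below stops when the horizon is reached.

### A.1 Realizing a Polytope by Mean Bounds

**Lemma 7.** *Let $P\subseteq\mathbb R^k$ be a polytope contained in the ball of radius $B$. Take finitely many functions $x\mapsto\alpha+\langle\beta,x\rangle$ from $P$ to $[0,1]$, each with $\alpha^2+\|\beta\|^2\le1$, and one of them with $\beta=0$ and $\alpha=\alpha_0>0$.*

*There is an instance in $\mathbb R^{k+2}$ with $M=\sqrt{1+B^2}$ and $\Theta=\{(1,x,0):x\in P\}$ that has these functions as arm means. Its other arms are all pruned, and they number one more than the inequalities defining $P$.*

*Proof.* Represent each function by the unit vector $(\alpha,\beta,\sqrt{1-\alpha^2-\|\beta\|^2})$. Give the constant arm the bounds $[\alpha_0,\alpha_0]$ and the other arms the bounds $[0,1]$. Add the arm $e_{k+2}$ with bounds $[0,0]$. These constraints force $\theta=(1,x,0)$.

For each inequality $\langle g,x\rangle\le t$ defining $P$, add in the same way the function $\alpha_0/2+\tau(\langle g,x\rangle-t)$, with bounds $[0,\alpha_0/2]$. Here $\tau>0$ is small enough that the function is nonnegative on $P$ and its coefficient vector has norm at most one. The feasible $x$ are now exactly the points of $P$. Every added arm has upper bound at most $\alpha_0/2<\alpha_0$, so it is pruned. ∎

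*Proof of Proposition 1.* Let $\epsilon=r^2/(32T)$, and let $y$ range over the multiples of $1/\lceil\sqrt r\rceil$ in $[-1,1]$. Apply Lemma 7 to the example of Section 3 with $P=[-1,1]$. Arm $y=0$ has constant mean $1/2$. The probe has upper bound $3/8$, so it is pruned.

For the upper bound, play the probe $\lceil r\rceil$ times. This gives an unbiased estimate of $s$ with variance at most $16/r$. Commit to the nearest grid point $y$, for which $\mathbb E(y-s)^2\le33/r$. The gap of arm $y$ is at most $\epsilon(y-s)^2$. The regret is therefore at most $2r+33r/32\le4r$.

For the lower bound, take Bernoulli rewards and a restricted policy. The mean of an unpruned arm differs by at most $4\epsilon$ between $s=1$ and $s=-1$, and its variance is at least $1/5$. The divergence between the histories is thus at most $80\epsilon^2T\le1/12$, and their total variation distance is at most $1/4$.

Playing $y\le0$ costs at least $\epsilon$ when $s=1$, and playing $y>0$ costs at least $\epsilon$ when $s=-1$. So the two regrets sum to at least $3\epsilon T/4$, and one of them is at least $r^2/100$. ∎

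### A.2 The General Construction

Fix $N=2^J$ with $2\le N\le T$, a real number $n\in[1,T]$ and $\epsilon\in(0,1]$. Put
$$\gamma=\frac nT,\qquad\ell=3\ln(2T),\qquad f(x)=\frac{\epsilon}{16\ell}e^{\ell(x-1)},\qquad t_y(x)=f(y)+f'(y)(x-y).$$
For $x,y\in[0,1]$ we have $0<f'\le\epsilon/16$, $f''=\ell f'$ and $-\epsilon/16\le t_y(x)\le f(x)\le\epsilon/16$.

Index $N$ *sites* by the binary strings $k\in\{0,1\}^J$. Let $P$ be the set of $(x,b)\in\mathbb R^N\times\mathbb R^J$ with
$$x\ge0,\qquad\sum_kx_k\le1,\qquad b_j=\frac1J\sum_{k:\,k_j=1}x_k\quad(1\le j\le J).$$
Apply Lemma 7 with the following arms:

- a baseline with mean $\gamma/2$;
- for each site $k$ and each $y\in\{0,\frac1T,\dots,1\}$, an arm $(k,y)$ with mean $\gamma(\frac12+t_y(x_k))$;
- probes with means $\gamma x_k/4$ and $\gamma b_j/4$, all of which are pruned.

The instance has dimension $N+J+2$ and $M=\sqrt3$. It has $N(T+3)+3J+3\le5T^2$ arms. All means, gaps and variances are at most $\gamma$.

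**Lemma 8.** *If $\epsilon^2n\le N$, then $R^{\rm res}\ge\epsilon n/(100\ell)$.*

*Proof.* We use the averaging argument of [12]. Take Bernoulli rewards and a restricted policy. Let $\mathbb P_\emptyset$ and $\mathbb P_k$ be the laws of the history at $x=0$ and $x=e_k$. Let $T_k$ count the plays at site $k$.

Among the unpruned arms, only those at site $k$ have different means at $0$ and at $e_k$. These means lie in $[7\gamma/16,9\gamma/16]$, so the variances are at least $\gamma/6$. They differ by at most $\gamma\epsilon/16$. Hence
$$\mathrm{KL}(\mathbb P_\emptyset,\mathbb P_k)\le\gamma\epsilon^2\,\mathbb E_\emptyset T_k/32 .$$
The average of the right side over $k$ is at most $\epsilon^2n/(32N)\le1/32$. By the inequalities of Pinsker and Jensen,
$$\frac1N\sum_k\mathbb E_kT_k\le\frac TN+\frac T8\le\frac{5T}8 .$$

At $x=e_k$, arm $(k,1)$ beats every unpruned arm outside site $k$ by at least $\gamma(f(1)-f(0))\ge\gamma f(1)/2$. So for some $k$ the regret is at least
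$$\frac{3T}8\cdot\frac{\gamma\epsilon}{32\ell}\ge\frac{\epsilon n}{100\ell}.\qquad∎$$

**Lemma 9.** *If $r\ge1$ and $r\ge\min\{\sqrt{\epsilon n},n^{1/3}\}$, then $R^*\le C\ell^4r$.*

*Proof.* We describe a policy in three steps. Each of the first two succeeds with probability at least $1-1/T$ by Bernstein's inequality. Their failure adds at most $2$ to the regret, and we condition on their success.

*Step 1: finding the site.* Play each $b_j$-probe $\lceil CJ^2\ell/\gamma\rceil$ times, so as to estimate every $Jb_j$ with error less than $1/6$. This costs $O(J^3\ell)=O(\ell^4)$. Round the estimates to $0$ or $1$ to obtain a string $k$.

If some site $i$ has $x_i\ge2/3$, then $k=i$. Thus $x_i<2/3$ for all $i\ne k$. Since $f(2/3)\le1/T$, it follows that
$$\Delta_{(k,y)}\le\gamma\big(f(x_k)-t_y(x_k)\big)+1/T .$$

*Step 2: locating $x_k$.* Play the $x_k$-probe $\lceil C\ell^3r/\gamma\rceil$ times, so as to estimate $x_k$ to within $1/(4\ell\sqrt r)$. This costs $O(\ell^3r)$. If the step is completed, then $T\ge4\ell\sqrt r$. Rounding outward then gives an interval $U\subseteq[0,1]$ that contains $x_k$, has its endpoints on the grid, and has length at most $1/(\ell\sqrt r)$.

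Let $\kappa=\min_Uf'$. On $U$ we have $f''\le e\ell\kappa$. Hence every grid point $y\in U$ satisfies
$$\Delta_{(k,y)}\le2\gamma\ell\kappa\,(y-x_k)^2+1/T.\tag{1}$$

*Step 3, flat case.* If $\kappa\le r^2/n$, commit to any grid point of $U$. By (1), this costs at most $2n\kappa/(\ell r)+1\le2r+1$.

*Step 3, steep case.* Otherwise $r^2<\kappa n\le\epsilon n$. The hypothesis then gives $r\ge n^{1/3}$, and so $\kappa>r^2/n\ge1/r$.

We now play greedily, as in [13]. In epoch $i=0,1,\dots$, play $(k,y_i)$ for $2^i$ rounds, where $y_0$ is any grid point of $U$. Let $\hat x$ be the solution of
$$\gamma\big(\tfrac12+t_{y_i}(\hat x)\big)=\text{the average reward in epoch }i,$$
and let $y_{i+1}$ be the grid point of $U$ nearest to $\hat x$.

Given $y_i$, the estimate $\hat x$ is unbiased for $x_k$ and has variance at most $1/(2^i\gamma\kappa^2)$. Therefore
$$\mathbb E(y_{i+1}-x_k)^2\le\frac2{2^i\gamma\kappa^2}+\frac2{T^2}.$$
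By (1), epoch $i+1$ costs at most $8\ell/\kappa+2^{i+1}(4\ell/T^2+1/T)$ in expectation. There are at most $\ell$ epochs, and their lengths sum to at most $2T$. The total is $O(\ell^2r)$. ∎

### A.3 Putting It All Together

*Proof of Theorem 2.* Let $N$ be the largest power of two with $N\le T$ and $N+\log_2N+2\le d$. Then $N\ge2$, and maximality gives $N\ge\min(d,T)/4$. Consequently $\min\{n,\sqrt{Nn}\}\ge F(n)/2$ for all $n\le T$. Consider two choices of parameters.

1. Take $n=T$ and $\epsilon=\min\{r^2/T,\,1,\,\sqrt{N/T}\}$. Then $\epsilon n\ge\frac12\min\{r^2,F(T)\}$.
2. Take $n=\min\{r^3,T\}$ and $\epsilon=\min\{1,\sqrt{N/n}\}$. Then $\epsilon n\ge\frac12\min\{F(r^3),F(T)\}$.

Both choices satisfy the hypotheses of Lemmas 8 and 9. The two minima sum to at least $\Phi(r,d,T)$, so one of the choices has $\epsilon n\ge\Phi(r,d,T)/4$. ∎

## Appendix B: Small Regret Implies Flatness

We first record three properties of the arcsine scale. With $\rho=\rho(x,y)$,
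$$|\sigma(x)-\sigma(y)|\le\rho,\tag{2}$$
$$\rho\,\sigma(x)\le|x-y|\le\rho\,(2\sigma(x)+\rho),\tag{3}$$
$$\rho^2\le3|x-y|,\qquad\rho^2\le\mathrm{kl}(x,y).\tag{4}$$

The identity $\sigma=\frac12\sin2\varphi$ gives (2). Since $dx=2\sigma\,d\varphi$, the upper bound in (3) follows from (2). The lower bound holds because $\sin2\varphi$ is concave and nonnegative on $[0,\pi/2]$. For (4), we have
$$|x-y|=\sin(\varphi(x)+\varphi(y))\sin\rho\ge\sin^2\rho\ge4\rho^2/\pi^2,$$
and Jensen's inequality gives
$$\mathrm{kl}(x,y)\ge-2\ln\big(\sqrt{xy}+\sqrt{(1-x)(1-y)}\big)=-2\ln\cos\rho\ge\rho^2 .$$

### B.1 Flatness Along a Segment

**Lemma 10.** *Let $w\ge w_0$ and $\theta\pm2u\in\Theta$. If $\varphi\circ h$ varies by at most $w$ on $[\theta-2u,\theta+2u]$, then*
$$h(\theta+u)+h(\theta-u)-2h(\theta)\le C_0\,rw^2 .$$

*Proof.* Write $g(s)=h(\theta+su)$ for $|s|\le2$.

*Informative arms are costly.* Fix $|s|\le1$ and an arm $a$. Let $\mu$ and $\Delta$ be its mean and gap at $\theta+su$. Let $\kappa=|\langle a,u\rangle|$, and suppose that $\kappa>0$.

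The numbers $\mu\pm\kappa$ are means of $a$ at points of the segment. Hence $\kappa\le\min(\mu,1-\mu)$ and $\mu+\kappa\le\max g$. On $[\mu,\mu+\kappa]$ we have $\sigma^2\le2\sigma(\mu)^2$. Using $dx=2\sigma\,d\varphi$ and (4), we get
$$\frac{\kappa}{\sqrt8\,\sigma(\mu)}\le\rho(\mu,\mu+\kappa)\le\rho(\mu,g(s))+w\le\sqrt{3\Delta}+w .$$
For $0<\eta\le1/2$ we also have $\sigma(\mu\pm\eta\kappa)^2\ge\sigma(\mu)^2/2$. Therefore
$$\mathrm{kl}(\mu,\mu\pm\eta\kappa)\le\frac{2\eta^2\kappa^2}{\sigma(\mu)^2}\le\eta^2(96\Delta+32w^2).\tag{5}$$
The outer inequality in (5) is trivial when $\kappa=0$.

*Nearby parameters share a good distribution.* Take a policy with worst-case regret at most $2r$. Let $\mathbb P_s$ be the law of its history under Bernoulli rewards at $\theta+su$. Put $k=\lceil80\sqrt{Tw^2+r}\,\rceil$ and $\eta=1/k$. Summing (5) over the rounds gives
$$\mathrm{KL}(\mathbb P_s,\mathbb P_{s\pm\eta})\le\eta^2(192r+32Tw^2)\le0.03 .$$
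The total variation distances are thus at most $1/8$.

Let $\hat p$ be the empirical distribution of the arms played. For each sign, consider the event $\Delta_{\hat p}(\theta+(s\pm\eta)u)>8r/T$. By Markov's inequality it has probability at most $1/4$ under $\mathbb P_{s\pm\eta}$, and so at most $3/8$ under $\mathbb P_s$. Some realization $p$ of $\hat p$ therefore avoids both events. Since $\mu_p$ is linear and $\mu_p\le h$,
$$g(s+\eta)+g(s-\eta)-2g(s)\le16r/T .$$

*Summation.* Sum this inequality over $s=j/k$ for $|j|<k$, with weights $k-|j|$. The left sides telescope to $g(1)+g(-1)-2g(0)$, and the weights total $k^2$. Finally $k^2\le81^2(Tw^2+r)\le2\cdot81^2\,Tw^2$, because $r=Tw_0^2$. ∎

*Proof of Lemma 3.* Let $\beta=C_0rw^2$, and note that $\beta\ge1/T$. Let $a$ be optimal at the midpoint of the segment, and put $g(s)=\Delta_a((1-s)\theta_0+s\theta_1)$. The function $g$ is convex, nonnegative and $2$-Lipschitz, with $g(1/2)=0$. It differs from $h$ by an affine function, so it suffices to show that $g(0),g(1)\le4L\beta=\Lambda w^2$.

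For $0<s\le1/2$, Lemma 10 applied to the subsegment $[0,2s]$ gives
$$g(s/2)-2g(s)+g(3s/2)\le\beta.\tag{6}$$
Taking $s=1/2$ shows that $g(1/4)\le\beta$.

Define $D(s)=g(s/2)-g(s)$ for $0<s\le3/4$. If $s\ge1/2$, then $D(s)\le g(1/4)\le\beta$, because $g$ is nonincreasing on $[0,1/2]$. If $s\le1/2$, convexity gives $g(s)\le\frac23g(3s/4)+\frac13g(3s/2)$. Combining this with (6),
$$D(s)\le\beta+g(s)-g(3s/2)\le\beta+\tfrac23D(3s/2).$$
As $D$ is bounded, we conclude that $\sup D\le3\beta$. Hence
$$g(0)\le2^{-L}+g(2^{-L-1})=2^{-L}+\sum_{j=1}^LD(2^{-j})\le4L\beta .$$
The bound on $g(1)$ follows by symmetry. ∎

*Proof of Lemma 4.* Let $\xi=2\Lambda w_0^2$, and let $y$ be the minimum of $h$ on the segment. Suppose that $y<v-\xi$.

An arm that is optimal at one endpoint has nonnegative mean at the other. It therefore has mean at least $v/2$ on the nearer half of the segment, so $y\ge v/2$. Consequently $\sigma(y)\ge\sigma(v)/\sqrt2\ge2\Lambda w_0$.

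The set on which $h\le y+\xi$ is a subsegment, and $h=y+\xi$ at both of its ends. By (3), $\varphi\circ h$ varies on it by at most $\xi/\sigma(y)\le w_0$. Lemma 3 now gives $\xi\le\Lambda w_0^2$, which is a contradiction. ∎

*Proof of Corollary 4.1.* Take $r=\max\{1,R^*\}$. By Lemma 4, either $\sigma(v)<4\Lambda w_0$ or $\Gamma\le2\Lambda w_0^2$. The first case gives $v(1-v)T\le CL^2r^3$, and the second gives $\Gamma T\le CLr^2$.

For sharpness, take $N=2$, $n=T$ and $\epsilon=1$ in Appendix A.2. At the two unit vectors $x$, the optimal reward is $v=\frac12+f(1)$. At their midpoint it is at most $\frac12+f(\frac12)\le v-1/(32\ell)$. Lemma 9 applies with $r=T^{1/3}$. ∎

### B.2 From Segments to Convex Hulls

A convex combination of at most $2^j$ points lies on a segment between two convex combinations of at most $2^{j-1}$ of them. Passing from segments to convex hulls in this way loses only a logarithm. The same device is used in the theory of approximately convex functions [14].

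*Proof of Theorem 5.* In each part there is nothing to prove if no $\theta\in\Theta$ meets the condition.

**Part 1.** Let $S=\{\theta\in\Theta:h(\theta)\ge v\}$ and $\xi=2\Lambda w_0^2$. We have $L\xi=Qw_0^2/4\le\sigma(v)^2/4\le v/2$. Hence for all $j\le L$,
$$\sigma(v-j\xi)\ge\sigma(v)/\sqrt2\ge4\Lambda w_0 .$$
By induction on $j$ and Lemma 4, $h\ge v-j\xi$ at every convex combination of at most $2^j$ points of $S$. Since $d+1\le2^L$, Carathéodory's theorem gives
$$h\ge v-Qw_0^2/4\quad\text{on }\operatorname{conv}S.\tag{7}$$

Every point of $\operatorname{conv}S\subseteq\Theta$ has an optimal arm in $\mathcal A^\circ$. With $p$ ranging over the distributions on $\mathcal A^\circ$, the minimax theorem gives
$$\max_p\min_{\theta\in\operatorname{conv}S}\mu_p(\theta)=\min_{\theta\in\operatorname{conv}S}h(\theta).$$
Take $p_v$ to be a maximizer.

**Part 2.** Let $S'=\{\theta\in S:\varphi(h(\theta))\le\varphi(v)+w\}$. On $\operatorname{conv}S'$, convexity of $h$ gives $\varphi\circ h\le\varphi(v)+w$. By (7) and (3), we also have
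$$\varphi\circ h\ge\varphi(v)-\frac{Qw_0^2}{4\sigma(v)}\ge\varphi(v)-w .$$
So Lemma 3, with $2w$ in place of $w$, applies to every segment in $\operatorname{conv}S'$. By induction, every convex combination of at most $2^j$ points of $S'$ satisfies
$$\sum_i\pi_ih(\theta_i)-h\Big(\sum_i\pi_i\theta_i\Big)\le4j\Lambda w^2 .$$

Let $G\subseteq\mathbb R^{d+1}$ be the convex hull of the graph of $h$ over $S'$. It is compact. Since $d+2\le2^L$, Carathéodory's theorem shows that $y-h(\theta)\le4L\Lambda w^2=Qw^2/2$ for all $(\theta,y)\in G$. By the minimax theorem,
$$\min_q\max_{(\theta,y)\in G}\big(y-\mu_q(\theta)\big)=\max_{(\theta,y)\in G}\big(y-h(\theta)\big)\le Qw^2/2 .$$
Take $q_{v,w}$ to be a minimizer. ∎

## Appendix C: Regret of Value Search

### C.1 Phased Elimination Near the Boundary

The following is standard phased elimination [11, Chapter 22] with Bernstein confidence bounds.

**Lemma 11.** *Let $\nu\in(0,1]$. Suppose that the agent knows that $h(\theta^*)\le\nu$, or knows that $h(\theta^*)\ge1-\nu$. Then a policy supported on $\mathcal A^\circ$ has regret at most $C(\sqrt{d\nu TL}+dL^2)$.*

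*Proof.* For a reward $Y$, let $Z=Y$ in the first case and $Z=1-Y$ in the second. The mean of $Z$ under arm $a$ is linear in $\tilde a=(1,a)$, and it is at most $\nu+\Delta_a$.

Let $\delta_j=2^{-j}$ and $\mathcal B_0=\mathcal A^\circ$. We maintain that $\mathcal B_j$ contains an optimal arm and that all its arms have gap at most $\delta_j$.

By the Kiefer–Wolfowitz theorem [11, Theorem 21.1], there is a distribution $\pi$ on $\mathcal B_j$ with the following properties. The matrix $V=\sum_a\pi_a\tilde a\tilde a^\top$ is invertible on the span of $\{\tilde a:a\in\mathcal B_j\}$, and $\tilde a^\top V^{-1}\tilde a\le d+1$ for all $a\in\mathcal B_j$.

When $A\sim\pi$ is played, $\tilde a^\top V^{-1}\tilde A\,Z$ is an unbiased estimate of the mean of $Z$ under $a$. It is bounded in absolute value by $d+1$, and its second moment is at most $(d+1)(\nu+\delta_j)$. Hence
$$n_j=\lceil CdL(\nu+\delta_j)/\delta_j^2\rceil$$
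rounds estimate all the means on $\mathcal B_j$ to within $\delta_j/8$, with probability at least $1-T^{-2}$. Let $\mathcal B_{j+1}$ consist of the arms whose estimated reward is within $\delta_j/4$ of the best estimate. This preserves the invariant.

For any $\delta\ge1/T$, the phases with $\delta_j\ge\delta$ cost at most $\sum n_j\delta_j\le CdL(\nu/\delta+L)$. The later phases cost at most $\delta T$, and failures cost at most $1$ in expectation. Take $\delta=\max\{1/T,\sqrt{dL\nu/T}\}$. ∎

Every instance meets the hypothesis with $\nu=1$. Together with the trivial bound $T$, this gives
$$R^\circ\le CL^2F(T).\tag{8}$$

### C.2 Putting It All Together

*Proof of Theorem 6.* In view of (8), it remains to prove that $R^\circ\le CL^4(r^2+F(r^3))$. We have $Q=O(L^2r)$ and $\lambda T=72Q^2r=O(L^4r^3)$. Treating the cases $d>r^3$ and $d\le r^3$ separately, we get
$$\min\{\lambda T,\ \sqrt{d\lambda TL}+dL^2\}\le CL^4F(r^3).\tag{9}$$
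If $\lambda>1/4$, then $T\le4\lambda T$. The claim then follows from (9), the trivial bound and Lemma 11 with $\nu=1$. So assume that $\lambda\le1/4$, and run Algorithm 1. Write $h^*=h(\theta^*)$ and $\mu_p=\mu_p(\theta^*)$.

**The algorithm is well defined.** The width starts above $w_0$. It shrinks, by the factor $3/4$, only when it exceeds $2w_0$. Thus $w\ge w_0$ throughout, and there are $O(L)$ tests. The remaining hypothesis of Theorem 5 holds at each use:

- When $p_v$ is used, $\sigma(v)>2Qw_0$.
- In Step 3, (2) gives $\sigma(v_-)\ge2Qw_0-w_0\ge Qw_0$.
- When Step 4 uses $q_{v_-,w}$, (2) gives $\sigma(v_-)\ge9Qw$.

**The good event.** The rewards within a test are i.i.d. in $[0,1]$ with mean $\mu_p$. The Chernoff–Hoeffding bound states that $\mathbb P(n\,\mathrm{kl}(\hat\mu_n,\mu_p)>4L)\le2e^{-4L}$. By (4) and a union bound over at most $T^2$ pairs of a test and a sample size,
$$\rho(\hat\mu_n,\mu_p)\le c_n\quad\text{in every test and for every }n$$
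with probability at least $1-1/T$. We work on this event. Its complement adds at most $1$ to the regret.

**The tests are correct.** Suppose that $\varphi(h^*)\in[z,z+w]$ when a test begins. We claim that
$$\varphi(h^*)\ge z+w/2\quad\Longrightarrow\quad\varphi(\mu_p)\ge z+3w/8.\tag{10}$$
For $p=p_v$, Part 1 of Theorem 5 and (3) give
$$\varphi(\mu_p)\ge\varphi(v)-\frac{Qw_0^2}{4\sigma(v)}\ge\varphi(v)-\frac{w}{8}.$$
For $p=q_{v_-,w}$, we have $\sigma(h^*)\ge9Qw$ by (2). Part 2 of Theorem 5 and (3) then give $\rho(h^*,\mu_p)\le w/18$. This proves (10).

The first stopping rule implies that $\varphi(h^*)\ge\varphi(\mu_p)\ge z+w/4$. The second implies that $\varphi(\mu_p)<z+3w/8$, and so $\varphi(h^*)<z+w/2$ by (10). In both cases the new interval contains $\varphi(h^*)$.

**The cost of a test.** Let $D=\rho(h^*,\mu_p)$. One of the two stopping rules holds as soon as $c_n\le w/16$. If $D\ge2w$, then $\varphi(\mu_p)\le z-D/2$, and the second rule holds as soon as $c_n\le D/4$. The test therefore lasts at most $CL/\max(w,D)^2$ rounds.

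If $p=q_{v_-,w}$, each round costs at most $Qw^2/2$, so the test costs $O(LQ)$.

If $p=p_v$, each round costs at most $D(2\sigma(h^*)+D)$ by (3). In this case $\sigma(h^*)\le10Qw+w/2$. The test thus costs at most $CL(\sigma(h^*)/w+1)=O(LQ)$.

All the tests together cost $O(L^2Q)=O(L^4r)$.

**Commitment.** Step 3 costs at most $TQ(2w_0)^2/2=2Qr=O(L^2r^2)$.

**The boundary phase.** The interval lies in $[0,\pi/2]$, so $\sigma(v)\ge\frac12\sin w\ge w/\pi$. On exit, (2) shows that every $x$ with $\varphi(x)\in[z,z+w]$ has
$$\sigma(x)\le(1+\pi/2)\sigma(v)\le6Qw_0 .$$
Hence $\min(x,1-x)\le2\sigma(x)^2\le\lambda$. Since $\lambda\le1/4$, either all such $x$ are at most $\lambda$, or all are at least $1-\lambda$.

In the first case any arm of $\mathcal A^\circ$ costs at most $\lambda$ per round. In the second case $p_{1-\lambda}$ is defined, because $\sigma(1-\lambda)^2\ge3\lambda/4\ge Q^2w_0^2$. It costs at most $\lambda+Qw_0^2/4\le2\lambda$ per round.

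In either case the agent may instead use Lemma 11 with $\nu=\lambda$. By (9), the option with the smaller bound costs at most $CL^4F(r^3)$. Adding the costs of the tests, the commitment and the boundary phase proves the theorem. ∎

*Proof of Corollary 6.1.* For $d\le T$ we have $F(T)=\sqrt{dT}$, and so
$$\frac{\Phi(r,d,T)}r\le\frac{\min\{r^2,\sqrt{dT}\}}r+\frac{\sqrt{d\min\{r^3,T\}}}r\le(dT)^{1/4}+d^{1/2}T^{1/6}.$$
Theorem 6 with $r=\max\{1,R^*\}$ gives the upper bound. For both $r=(dT)^{1/4}$ and $r=T^{1/3}$ we have $\Phi(r,d,T)=\sqrt{dT}$. Theorem 2 at these two values gives the lower bound. ∎
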